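# A WIENER TEST FOR UNIFORM CONSISTENCY OF THE AUBIN PROPERTY OF SAA SOLUTION MAPPINGS FOR SMOOTH STOCHASTIC COMPLEMENTARITY PROBLEMS WITH NONDEGENERATE NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine when the sample average approximation (SAA) solution mappings of a parametric stochastic complementarity problem almost surely have the Aubin property for all large samples, with a constant and neighborhoods independent of the sample size. We assume that the integrand has a local $C^2$ bound with finite moments of all orders, and that its value and Jacobian at the reference point have a nonsingular joint covariance. No qualification condition is imposed. The limiting upper Aubin modulus is then deterministic, depends only on the expected mapping, and is given exactly by a capacity test of Wiener type. For analytic or semialgebraic expected mappings the test becomes a dimension count. If some active block of the Jacobian has corank at most two, uniform consistency is equivalent to strong regularity. Examples show that this equivalence fails at corank three, and that uniform consistency can hold for a two-valued solution mapping.

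## 1. Introduction

Let $\xi$ be a random vector and let $F(x,y,\xi)\in\mathbb R^m$ depend on a parameter $x\in\mathbb R^n$ and a decision $y\in\mathbb R^m$. We study the parametric stochastic complementarity problem

$$\Psi(x,y)\ge0,\quad y\ge0,\quad \Psi(x,y)^Ty=0,\qquad \Psi(x,y)=\mathbb E[F(x,y,\xi)].\tag{1}$$

The expectation is seldom available in closed form, so one draws a sample $\xi^1,\dots,\xi^N$ and solves the SAA problem [13]

$$\widehat F_N(x,y)\ge0,\quad y\ge0,\quad \widehat F_N(x,y)^Ty=0,\qquad \widehat F_N(x,y)=\frac1N\sum_{i=1}^NF(x,y,\xi^i).\tag{2}$$

Write $S(x)$ and $S_N(x)$ for the solution sets of (1) and (2), and fix $\bar y\in S(\bar x)$.

Li, Zhang and Xia [8], continuing the study of SAA coderivatives in [17], [18], asked whether the Aubin property of $S$ passes to $S_N$ for large $N$. They proved that it does under coderivative conditions. By the theorem of Dontchev and Rockafellar [3], their conditions on (1) amount to Robinson's strong regularity [11]. Later work treats two-stage problems [2] and laws of large numbers in the Lipschitz norm for nonsmooth integrands [15]. However, closeness of $\widehat F_N$ to $\Psi$ gives Lipschitz stability of solutions only together with some regularity hypothesis.

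For canonical perturbations the Aubin property is equivalent to strong regularity [3], even over $C^2$-cone reducible sets [9]. For a general parameter it is strictly weaker, and Gfrerer and Outrata [5] give criteria for that case. To our knowledge, it has not been determined when the property survives sampling in that case, or whether the conditions of [8] are necessary.

Some control of the constants must be part of the question. If $F=\Psi+\xi$, where $\Psi$ is $C^1$ and $\xi$ has a density, Sard's theorem shows that $S_N$ almost surely has the Aubin property at every solution for $\bar x$, however unstable (1) is. We therefore ask for a constant and neighborhoods that do not depend on $N$, and call this *uniform consistency*.

We characterize uniform consistency for $C^2$ integrands with finite moments and nondegenerate noise (Assumptions 1–3). The law of $\xi$ may be discrete. Under these assumptions we prove the following.

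- The limiting upper Aubin modulus of $S_N$ almost surely equals a number $\kappa^*\in[0,\infty]$ defined by a series of capacities built from $\Psi$ alone (Theorem 10).
- If some active block of $\mathcal J_y\Psi(\bar x,\bar y)$ has corank at most two, strong regularity is necessary as well as sufficient (Theorem 11). The bound two is sharp (Example 2).
- If $\Psi$ is analytic or semialgebraic, uniform consistency holds exactly when one of a family of explicit limit sets has dimension at most $m-3$ (Theorem 12).

The thresholds arise because $N(\widehat F_N-\Psi)$ is a random walk, and random walks are recurrent in dimension two and transient in dimension three. Our model is the Wiener test for simple random walk of Itô and McKean [6]. The use of first-entrance distributions and second moments to compare hitting probabilities with capacities is classical; see [1], [7]. Here the walk takes values in a function space. The main new step is to show that every near-violation of the coderivative criterion produces a set of unstable problems thick enough for this walk to hit.

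Section 2 introduces the capacities and two elementary estimates. Section 3 contains the theorems and examples.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and the induced operator norm, $\mathbb B$ for the closed unit ball, and $B_\delta(z)=z+\delta\mathbb B$. Put $p=(x,y)$ and $\bar p=(\bar x,\bar y)$. For an index set $\alpha$, the indicator vector is $1_\alpha$, the corresponding rows of a matrix $P$ form $P_\alpha$, and $Q_{\alpha\alpha}$ is a principal block of $Q$. The empty block has determinant 1 and corank 0. Positive constants $c,C$ may change from line to line.

For a mapping $G$, let $S_G(x)$ be the solution set of (1) with $G$ in place of $\Psi$.

**Definition 1.** Let $\operatorname{lip}_\delta S_G\in[0,\infty]$ be the infimum of all $\kappa>0$ such that

$$S_G(x')\cap B_\delta(\bar y)\subset S_G(x)+\kappa\|x-x'\|\mathbb B\quad\text{for all }x,x'\in B_\delta(\bar x).$$

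The Aubin property is *uniformly consistent* at $\bar p$ if, with probability one (w.p.1),

$$\lim_{\delta\downarrow0}\ \limsup_{N\to\infty}\ \operatorname{lip}_\delta S_N<\infty .$$

The limit in $\delta$ exists by monotonicity. Under uniform consistency, if $\bar y_N\in S_N(\bar x)$ and $\bar y_N\to\bar y$, then $S_N$ eventually has the Aubin property around $(\bar x,\bar y_N)$, with constant and neighborhoods independent of $N$. As in [8], the existence of such $\bar y_N$ is a separate matter.

A pair $(y,w)$ is *complementary* if $y,w\ge0$ and $y^Tw=0$. For such a pair let $\mathcal C(y,w)$ be the set of $(u,v)$ such that $(u,-v)$ is a limiting normal to $\operatorname{gph}N_{\mathbb R^m_+}$ at $(y,-w)$. By [10, Lemma 3.4], this means

$$u_i=0\ \text{ if }y_i>0,\qquad v_i=0\ \text{ if }w_i>0,\qquad u_iv_i=0\ \text{ or }\ u_i,v_i<0\ \text{ if }y_i=w_i=0.$$

The mapping $\mathcal C$ has closed graph.

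**Definition 2.** For $\kappa>0$ and complementary $(y,w)$, put

$$\sigma^G_\kappa(p,w)=\min\big\{\kappa\|\mathcal J_yG(p)^Tv+u\|-\|\mathcal J_xG(p)^Tv\|:\ (u,v)\in\mathcal C(y,w),\ \|v\|=1\big\},$$

with $\min\emptyset=\infty$. The *near-critical set* at scale $t>0$ is

$$K_{\kappa,\delta}(t)=\big\{(p,a)\in B_\delta(\bar p)\times\mathbb B:\ (y,\Psi(p)+ta)\text{ is complementary},\ \ \sigma_\kappa^\Psi(p,\Psi(p)+ta)\le t\big\}.$$

Thus $(p,a)\in K_{\kappa,\delta}(t)$ if $p$ solves the problem shifted by $ta$ and comes within $t$ of violating the coderivative bound $\kappa$. These sets lie in $\mathbb R^{d_0}$, where $d_0=n+2m$.

**Definition 3.** (Capacity) For a finitely supported probability measure $\mu$ on $\mathbb R^{d_0}$ and an integer $j\ge0$, put

$$\omega_\mu(s)=(\mu\times\mu)\{(\zeta,\zeta'):\|\zeta-\zeta'\|\le s\},\qquad I_j(\mu)=\sum_{i=0}^j2^{(m-2)i}\omega_\mu(2^{-i}).$$

Let $\operatorname{cap}_jK$ be the supremum of $1/I_j(\mu)$ over such measures on $K$, with $\operatorname{cap}_j\emptyset=0$.

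For $m\ge3$ and sets of bounded diameter, $I_j$ is comparable to the energy for the kernel $(\|\zeta-\zeta'\|+2^{-j})^{2-m}$.

**Proposition 4.** *(a) For $\lambda\ge1$ we have $\omega_\mu(\lambda s)\le C\lambda^{d_0}\omega_\mu(s)$, where $C$ depends only on $d_0$. In particular, $\operatorname{cap}_j$ is uniformly bounded on sets of diameter at most 3.*

*(b) If $K$ carries a measure $\mu$ with $\omega_\mu(s)\le Cs^{m-2}$ for $2^{-j}\le s\le1$, then $\operatorname{cap}_jK\ge 1/(C(j+1))$.*

*Proof.* Partition the space into cubes of diameter $s$, with masses $\mu_k$. Each cube is within distance $\lambda s$ of at most $C\lambda^{d_0}$ cubes. Since $2\mu_k\mu_l\le\mu_k^2+\mu_l^2$, we get $\omega_\mu(\lambda s)\le C\lambda^{d_0}\sum_k\mu_k^2\le C\lambda^{d_0}\omega_\mu(s)$. If the diameter is at most 3, then $I_j(\mu)\ge\omega_\mu(1)\ge c\,\omega_\mu(3)=c$. Part (b) is immediate from the definition. □

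The next statement is a rough uniform form of the local limit theorem, proved by Fourier smoothing as in [14]. It needs no assumption about lattices or densities.

**Proposition 5.** *Consider a family of centered random vectors in $\mathbb R^d$ with uniformly bounded third moments and uniformly positive definite covariances. Let $\Sigma_N$ be a sum of $N$ independent copies of a member. The following hold uniformly over the family.*

*(a) $\mathrm P(\|\Sigma_N-b\|\le L)\le CL^dN^{-d/2}$ for all $b$, $N\ge1$ and $L\ge1$.*

*(b) There is $L\ge1$ such that, for every $A>0$, there are $c,N_0$ with*

$$\mathrm P(\|\Sigma_N-b\|\le L)\ge cN^{-d/2}\qquad(N\ge N_0,\ \|b\|\le A\sqrt N).$$

*If $L$ is allowed to depend on $A$, one can take $N_0=1$.*

*Proof.* By Taylor's formula the characteristic functions satisfy $|\chi(\theta)|\le e^{-c\|\theta\|^2}$ on a common ball $\rho\mathbb B$. Let $h$ be a Schwartz function whose Fourier transform is supported in $\rho\mathbb B$. Then

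$$N^{d/2}\,\mathbb Eh(\Sigma_N-b)=(2\pi)^{-d}\int\hat h(\theta/\sqrt N)\,\chi(\theta/\sqrt N)^N e^{-i\theta^Tb/\sqrt N}\,d\theta .$$

This is uniformly bounded. It equals $\varphi(b/\sqrt N)\int h+o(1)$, uniformly in $b$ and over the family, where $\varphi$ is the centered Gaussian density with the same covariance.

Choose a real Schwartz function $\psi$ with $\psi(0)\ne0$ and $\hat\psi$ supported in $(\rho/2)\mathbb B$. Taking $h=\psi^2$ proves (a) for balls of one small radius, and covering gives the rest. Next take $h(z)=(L^2-\|z\|^2)\psi(z)^2$, with $L$ so large that $\int h>0$. Since $h\le C1_{L\mathbb B}$, we obtain (b). For $N<N_0$, enlarge $L$ and use Chebyshev's inequality. □

## 3. Main Results

The following assumptions are in force throughout this section.

**Assumption 1** The mapping $F$ is measurable in $\xi$. On an open neighborhood of $\bar p$, $F(\cdot,\xi)$ is $C^2$ and $\|F\|+\|\mathcal JF\|+\|\nabla^2F\|\le g(\xi)$, where $\mathbb E[g(\xi)^q]<\infty$ for all $q\ge1$.

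**Assumption 2** The random vector formed by the entries of $F(\bar p,\xi)$ and $\mathcal JF(\bar p,\xi)$ has a nonsingular covariance matrix.

**Assumption 3** The vectors $\xi^1,\xi^2,\dots$ are independent copies of $\xi$, and (2) uses the first $N$ of them.

Let $W=B_{\delta_0}(\bar p)$, with $\delta_0\le1/2$, lie in the neighborhood of Assumption 1. Write $\|G\|_{(k)}$ for the maximum over $W$ of the sum of the norms of the derivatives of $G$ of orders $0,\dots,k$. Put

$$f(p)=F(p,\xi)-\Psi(p),\qquad Z_N=N(\widehat F_N-\Psi).$$

We begin with four lemmas.

**Lemma 6.** *(a) If $\delta_0$ is small enough, Proposition 5 applies to each of the families*

$$f(p),\qquad (f(p),\mathcal Jf(p)),\qquad \Big(f(p),\frac{f(p')-f(p)}{\|p'-p\|}\Big)\qquad(p\ne p'\text{ in }W).$$

*(b) For every $q\ge1$, $\mathbb E\max_{k\le N}\|Z_k\|_{(1)}^q\le C_qN^{q/2}$. Moreover, $\|Z_N\|_{(1)}/N\to0$ w.p.1.*

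*Proof.* A vector in the third family is within $C\delta_0$, in $L^2$, of $(f(\bar p),\mathcal Jf(\bar p)e)$ for a unit vector $e$. By Assumption 2, the covariance of the latter is positive definite uniformly in $e$. The other two families are handled in the same way.

For $q>n+m$, Sobolev's inequality bounds $\|Z_k\|^q_{(1)}$ by a constant times the integrals over $W$ of the $q$th powers of the derivatives of order at most two. Apply the Doob and Marcinkiewicz–Zygmund inequalities under these integrals. Smaller $q$ follow from Jensen's inequality, and the last assertion from the Borel–Cantelli lemma. □

From now on $\delta_0$ is as in Lemma 6, and $0<\delta\le\delta_0/2$.

**Lemma 7.** *Let $G$ be $C^1$ near $W$. If $\sigma^G_\kappa(p,G(p))>0$ for all $p\in\operatorname{gph}S_G\cap B_\delta(\bar p)$, then $\operatorname{lip}_{\delta'}S_G\le\kappa$ for $\delta'=\delta/(2\kappa+4)$.*

*Proof.* The graph of $S_G$ is the preimage of $\operatorname{gph}N_{\mathbb R^m_+}$ under $p\mapsto(y,-G(p))$. At each point in question, the hypothesis implies the qualification condition of [12, Theorem 6.14]. Every normal to the graph therefore has the form $(\mathcal J_xG^Tv,\ \mathcal J_yG^Tv+u)$ with $(u,v)\in\mathcal C(y,G(p))$. By the Mordukhovich criterion [12, Theorem 9.40], $S_G$ has the Aubin property around that point, with modulus at most $\kappa$.

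Take $x,x'\in B_{\delta'}(\bar x)$, $y\in S_G(x')\cap B_{\delta'}(\bar y)$ and $\kappa<\kappa'<\kappa+1$. Consider the $s\in[0,1]$ for which $S_G(x'+s(x-x'))$ has a point within $\kappa's\|x-x'\|$ of $y$. All the graph points involved lie in $B_\delta(\bar p)$. These $s$ form a closed set containing 0, and the local Aubin property shows that its maximum is 1. Let $\kappa'\downarrow\kappa$. □

Fix a complementary pair $(y,w)$, matrices $P\in\mathbb R^{m\times n}$ and $Q\in\mathbb R^{m\times m}$, and $\kappa>0$. Call an index set $\alpha$, and the block $Q_{\alpha\alpha}$, *active* if

$$\{i:y_i>0\}\subset\alpha\subset\{i:w_i=0\}.$$

A *certificate* consists of a partition $(\alpha,\beta,\gamma)$ of $\{1,\dots,m\}$ and a pair $(u,v)$ with $\|v\|=1$ such that

$$|\beta|\le1,\quad y_{\beta\cup\gamma}=0,\quad w_{\alpha\cup\beta}=0,\quad u_\alpha=0,\quad v_\gamma=0,\quad u_\beta\le0,\quad v_\beta\le0,\tag{3}$$

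$$\|P^Tv\|\ge\kappa\|Q^Tv+u\|.\tag{4}$$

Note that (3) implies $(u,v)\in\mathcal C(y,w)$.

**Lemma 8.** *Consider the following conditions on an active set $\alpha$:*

*(i) $Q_{\alpha\alpha}$ is singular;*

*(ii) some $\alpha'=\alpha\cup\{i\}$ is active and $\det Q_{\alpha\alpha}\det Q_{\alpha'\alpha'}<0$;*

*(iii) $\alpha\neq\emptyset$, $Q_{\alpha\alpha}$ is nonsingular and $\|Q_{\alpha\alpha}^{-1}P_\alpha\|\ge\kappa$.*

*Each condition yields a certificate with this $\alpha$, where $\beta=\{i\}$ in case (ii) and $\beta=\emptyset$ otherwise. If (4) holds for some $(u,v)\in\mathcal C(y,w)$ with $v\ne0$, then some active set satisfies one of the three conditions.*

*Proof.* In cases (i) and (iii), choose a unit vector $v$ supported in $\alpha$ with $\|P_\alpha^Tv_\alpha\|\ge\kappa\|Q_{\alpha\alpha}^Tv_\alpha\|$. Put $u_\alpha=0$ and $u_\gamma=-(Q^Tv)_\gamma$. In case (ii), determine $v$ by $v_i=-1$, $v_\gamma=0$ and $(Q^Tv)_\alpha=0$, and put $u=-Q^Tv$. Schur's formula gives $u_i=\det Q_{\alpha'\alpha'}/\det Q_{\alpha\alpha}<0$. Normalizing $(u,v)$ gives a certificate.

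For the last assertion, suppose that (i) and (ii) never occur. Then all active determinants have the same nonzero sign. Put $r=Q^Tv+u$. Since $u_iv_i\ge0$, there is $\Theta=\operatorname{diag}(\theta)$ with $\theta\in[0,1]^m$ and $\Theta u=(I-\Theta)v$, where $\theta_i=1$ if $y_i>0$ and $\theta_i=0$ if $w_i>0$. Thus

$$(\Theta Q^T+I-\Theta)v=\Theta r.\tag{5}$$

The determinant and the Cramer numerators of (5) are affine in each $\theta_i$. At $\theta=1_\alpha$ the determinant is $\det Q_{\alpha\alpha}$, and the solution $v^\alpha$ is $Q_{\alpha\alpha}^{-T}r_\alpha$ extended by zero. Hence $v$ is a convex combination of the $v^\alpha$ with $\alpha$ active. It follows that $r\ne0$ and

$$\kappa\|r\|\le\|P^Tv\|\le\max_\alpha\|Q_{\alpha\alpha}^{-1}P_\alpha\|\,\|r\|.$$

So (iii) occurs. □

The next lemma is the key step. A near-critical point at scale $t$ yields unstable problems with a tolerance of order $t^2$ in the value. For $t\approx N^{-1/2}$, this is the size of one step of the sample average.

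**Lemma 9.** *Let $0<\kappa_0<\kappa$ and $\Gamma=\mathbb Eg(\xi)+1$. There are $\varepsilon,t_0,C>0$ with the following property. To each $t\le t_0$ and $\zeta=(p,a)\in K_{\kappa,\delta}(t)$ one can assign disjoint index sets $\alpha,\gamma$, a point $\tilde\zeta=(\tilde p,\tilde a)\in W\times\mathbb R^m$ and a matrix $H$ such that*

$$\|\tilde p-p\|\le Ct,\qquad\|\tilde a-a-1_\gamma+\mathcal J_y\Psi(p)1_\alpha\|\le Ct,\qquad\|H\|\le C,\tag{6}$$

*and $\operatorname{lip}_{2\delta}S_G\ge\kappa_0$ for every $G$ that is $C^2$ near $W$ and satisfies*

$$\|G\|_{(2)}\le\Gamma,\quad\|G(\tilde p)-\Psi(\tilde p)-t\tilde a\|\le\varepsilon t^2,\quad\|\mathcal JG(\tilde p)-\mathcal J\Psi(\tilde p)-tH\|\le\varepsilon t.\tag{7}$$

*Proof.* We take $\varepsilon$ and $t_0$ small. The constants $C$ below do not depend on $\varepsilon$, $t$ or $\zeta$.

**Step 1.** We construct the data. Let $w=\Psi(p)+ta$. For a unit vector $v$, one can increase $\|P^Tv\|$ by any $s>0$ by adding $sve^T$ to $P$, with a suitable unit vector $e$. So a change of size $t$ in $\mathcal J_x\Psi(p)$ makes (4) hold for a minimizer in $\sigma_\kappa^\Psi(p,w)$. Lemma 8 then gives a certificate $(\alpha,\beta,\gamma,u,v)$.

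Add $t$ to every singular value of the $\alpha\alpha$ block of $\mathcal J_y\Psi(p)$, and then increase $\|P^Tv\|$ by $(\kappa+1)t$. We obtain $(P,Q)$ within $Ct$ of $\mathcal J\Psi(p)$ such that

$$\|Q_{\alpha\alpha}^{-1}\|\le1/t,\qquad\|P^Tv\|\ge\kappa\|Q^Tv+u\|+t.\tag{8}$$

Put $\tilde y=y+t1_\alpha$, $\tilde w=w+t1_\gamma$ and $\tilde p=(x,\tilde y)$. If $\beta=\{i\}$, let $\nu$ be the unit vector for which the functional $r\mapsto r_i-Q_{i\alpha}Q_{\alpha\alpha}^{-1}r_\alpha$ is a positive multiple of $r\mapsto\nu^Tr$. Otherwise let $\nu$ be any unit vector. Define $\tilde a$ and $H$ by

$$\Psi(\tilde p)+t\tilde a=\tilde w+3\varepsilon t^2\nu,\qquad \mathcal J\Psi(\tilde p)+tH=(P,Q).$$

Taylor's formula gives (6). If $G$ satisfies (7), it also gives

$$G(x+\Delta,\tilde y+h)=\tilde w+P\Delta+Qh+r(\Delta,h),\tag{9}$$

where

$$\|r(\Delta,h)-3\varepsilon t^2\nu\|\le\varepsilon t^2+\varepsilon t\|(\Delta,h)\|+\Gamma\|(\Delta,h)\|^2 .$$

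**Step 2.** We find a solution for the parameter $x$. Let $h$ be supported in $\alpha$, with $\|h\|\le5\varepsilon t$. For small $\varepsilon$ we have $\|r(0,h)\|\le5\varepsilon t^2$ and $\nu^Tr(0,h)>0$. By (8) and Brouwer's theorem, some such $h^0$ satisfies

$$h^0_\alpha=-Q_{\alpha\alpha}^{-1}r(0,h^0)_\alpha .$$

At $(x,\tilde y+h^0)$ we then have $G_\alpha=0$, and $G_\beta>0$ by the choice of $\nu$. The entries of $G_\gamma$ and of $(\tilde y+h^0)_\alpha$ are at least $t-C\varepsilon t>0$. Hence $\tilde y+h^0\in S_G(x)\cap B_{2\delta}(\bar y)$.

**Step 3.** Suppose that $\operatorname{lip}_{2\delta}S_G<\kappa_0$, and put $\Delta=\sqrt\varepsilon\,t\,P^Tv/\|P^Tv\|$. Then there is $y'=\tilde y+h\in S_G(x+\Delta)$ with

$$\|h\|\le5\varepsilon t+\kappa_0\sqrt\varepsilon\,t\le\kappa\sqrt\varepsilon\,t .$$

Let $w'=G(x+\Delta,y')$. The entries of $y'_\alpha$ and $w'_\gamma$ are at least $t-C\sqrt\varepsilon\,t>0$, so $w'_\alpha=0$ and $y'_\gamma=0$. By (3),

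$$v^T(w'-\tilde w)+u^Th=v_\beta^Tw'_\beta+u_\beta^Ty'_\beta\le0 .$$

On the other hand, $\|r(\Delta,h)\|\le C\varepsilon t^2$. By (8) and (9), the left side is at least

$$\sqrt\varepsilon\,t\,\big(\|P^Tv\|-\kappa\|Q^Tv+u\|\big)-C\varepsilon t^2\ \ge\ (\sqrt\varepsilon-C\varepsilon)t^2>0.$$

This is a contradiction. □

We can now prove the main theorem. With $\inf\emptyset=\infty$, define

$$\kappa^*=\inf\Big\{\kappa>0:\ \sum_{j=0}^\infty\operatorname{cap}_jK_{\kappa,\delta}(2^{-j})<\infty\ \text{ for some }\delta\Big\}.\tag{10}$$

The sets $K_{\kappa,\delta}(t)$ shrink as $\kappa$ increases or $\delta$ decreases. So $\kappa^*$ depends only on the germ of $\Psi$ at $\bar p$.

**Theorem 10.** *Under Assumptions 1–3,*

$$\lim_{\delta\downarrow0}\ \limsup_{N\to\infty}\ \operatorname{lip}_\delta S_N=\kappa^*\quad\text{w.p.1}.$$

*In particular, the Aubin property is uniformly consistent at $\bar p$ if and only if the series in (10) converges for some $\kappa$ and $\delta$.*

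*Proof.* Fix $\kappa,\delta$, and write $K_j=K_{\kappa,\delta}(2^{-j})$ and $c_j=\operatorname{cap}_jK_j$. The $c_j$ are bounded by Proposition 4. We prove two implications.

(A) If $\sum c_j<\infty$, then w.p.1 $\operatorname{lip}_{\delta/(2\kappa+4)}S_N\le\kappa$ for all large $N$.

(B) If $\sum c_j=\infty$ and $0<\kappa_0<\kappa$, then w.p.1 $\operatorname{lip}_{2\delta}S_N\ge\kappa_0$ for infinitely many $N$.

Applying them to rational $\kappa_0,\kappa,\delta$ proves the theorem.

**Step 1.** We bound hitting probabilities from above. For integers $j,r\ge0$ put

$$t=2^{-j},\quad R=2^r,\quad M=R^2/t^2,\qquad Y_N(\zeta)=Z_N(p)-Nta\quad\text{for }\zeta=(p,a).$$

Choose a finite subset $K'$ of $K_j$ that is $(5R\sqrt M)^{-1}$-dense in $K_j$. Let $A_{j,r}$ be the event that, for some $N\in[M,4M)$ and $\zeta\in K'$,

$$\|Y_N(\zeta)\|\le1,\qquad \tfrac12(R-1)\sqrt M\le(1+\kappa)\|Z_N\|_{(1)}\le R\sqrt M.\tag{11}$$

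The last inequality makes $Y_N$ Lipschitz with constant $5R\sqrt M=5R^22^j$. We claim that

$$\mathrm P(A_{j,r})\le Cc_j2^{-r},\tag{12}$$

with $C$ independent of $j$ and $r$.

Assume $\mathrm P(A_{j,r})>0$. Let $\tau$ be the first $N\in[M,4M)$ for which (11) holds at some point of $K'$, and let $\zeta_\tau$ be the first such point in a fixed ordering. Let $\mu$ be the law of $\zeta_\tau$ given $A_{j,r}$. Take $L$ from Proposition 5(b) for the family $f(p)$, with $A=12$ and $N_0=1$. Define

$$T=\sum_{N=M}^{5M}\sum_{\zeta}\mu(\zeta)\,1\Big\{\|Y_N(\zeta)\|\le L,\ \ (1+\kappa)\max_{k\le N}\|Z_k\|_{(1)}\ge\tfrac12(R-1)\sqrt M\Big\}.$$

For each $q\ge1$, every indicator here has mean at most $C_qM^{-m/2}R^{-q}$. For $R=1$ this is Proposition 5(a). For $R\ge2$, split the $N$ summands into two consecutive halves. The partial sums of one half must reach norm $cR\sqrt M$, which has probability at most $C_qR^{-q}$ by Lemma 6(b). Condition on that half and apply Proposition 5(a) to the other. Therefore

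$$\mathbb ET\le C_q(R2^j)^{2-m}R^{-q}.\tag{13}$$

Now condition on the sample up to time $\tau$. Suppose that

$$0\le i\le j,\qquad 4^{j-i-1}<k\le4^{j-i},\qquad \|\zeta-\zeta_\tau\|\le R^{-2}2^{-i}.$$

Then $\|Y_\tau(\zeta)\|\le1+5\cdot2^{j-i}\le11\sqrt k$ and $\|kta\|\le\sqrt k$. So $\|Y_{\tau+k}(\zeta)\|\le L$ has conditional probability at least $ck^{-m/2}$. Also $\tau+k\le5M$, and the second condition in $T$ holds by (11). Summing over $k$ and $i$, and using Proposition 4(a), gives

$$\mathbb ET\ge c\,\mathrm P(A_{j,r})\sum_{i=0}^j2^{(2-m)(j-i)}\omega_\mu(R^{-2}2^{-i})\ge c\,\mathrm P(A_{j,r})\,2^{(2-m)j}R^{-2d_0}/c_j .$$

Comparison with (13) for $q=2d_0+2$ proves (12).

**Step 2.** We prove (A). By (12), w.p.1 only finitely many $A_{j,r}$ occur. By Lemma 6, w.p.1 $(1+\kappa)\|Z_N\|_{(1)}\le N/4$ for all large $N$. Suppose that the bound in (A) fails for such an $N$.

Let $M$ be the power of 4 with $M\le N<4M$. Let $r\ge0$ be the least integer for which $R=2^r$ satisfies $(1+\kappa)\|Z_N\|_{(1)}\le R\sqrt M$. Then $t=R/\sqrt M$ equals $2^{-j}$ for some $j\ge0$, and $(1+\kappa)\|Z_N\|_{(1)}\le Nt$.

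Lemma 7 gives $p\in\operatorname{gph}S_N\cap B_\delta(\bar p)$ with $\sigma_\kappa^{\widehat F_N}(p,\widehat F_N(p))\le0$. Replacing $\mathcal J\widehat F_N$ by $\mathcal J\Psi$ changes this quantity by at most $t$. Hence $\zeta=(p,Z_N(p)/(Nt))$ lies in $K_j$, and $Y_N(\zeta)=0$. A nearest point of $K'$ satisfies (11), so $A_{j,r}$ occurs. Each $A_{j,r}$ concerns finitely many $N$, and (A) follows.

**Step 3.** For (B), we construct events that force instability. Take $\varepsilon$ from Lemma 9. Take $L$ from the first part of Proposition 5(b) for the family $(f(p),\mathcal Jf(p))$. Fix an integer $R\ge L/\varepsilon$; constants may now depend on $R$. Consider only large $j$ with $K_j\ne\emptyset$, and put $t=2^{-j}$ and $M=M_j=R^24^j$.

Choose $\mu$ on $K_j$ with $I_j(\mu)\le2/c_j$. Lemma 9 assigns one of at most $3^m$ pairs $(\alpha,\gamma)$ to each point. Conditioning on the most likely pair, we may assume that this pair is constant on the support and that $I_j(\mu)\le C/c_j$. By (6), points of the support then satisfy

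$$\|\zeta-\zeta'\|\le C(\|\tilde\zeta-\tilde\zeta'\|+t).\tag{14}$$

For $M\le N\le2M$, let $E(\zeta,N)$ be the event

$$\|Z_N(\tilde p)-Nt\tilde a\|\le L,\qquad\|\mathcal JZ_N(\tilde p)-NtH\|\le\sqrt N .$$

Since $L/N\le\varepsilon t^2$ and $N^{-1/2}\le\varepsilon t$, this event implies the last two conditions of (7) for $G=\widehat F_N$. The first condition holds w.p.1 for all large $N$, by the strong law for $g$. It therefore suffices to show that w.p.1 infinitely many of the variables

$$T_j=M^{m/2-1}\sum_{N=M}^{2M}\sum_\zeta\mu(\zeta)\,1_{E(\zeta,N)}$$

are positive.

Put $m'=m(n+m)$. The region of $\mathbb R^{m+m'}$ defining $E(\zeta,N)$ contains at least $cN^{m'/2}$ disjoint balls of radius $L$, with centers of norm at most $C\sqrt N$. Proposition 5 gives

$$cM^{-m/2}\le\mathrm P(E(\zeta,N))\le CM^{-m/2},\qquad\text{so}\qquad c\le\mathbb ET_j\le C.\tag{15}$$

**Step 4.** We estimate $\mathbb ET_j^2$. For $M\le N\le N+k\le2M$ we claim that

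$$\mathrm P\big(E(\zeta,N)\cap E(\zeta',N+k)\big)\le CM^{-m/2}\big(1+\sqrt k+\sqrt M\|\zeta-\zeta'\|\big)^{-m}.\tag{16}$$

Put

$$U=Z_N(\tilde p),\qquad V=Z_{N+k}(\tilde p')-Z_N(\tilde p),$$

$$b=(N+k)t\tilde a'-Nt\tilde a,\qquad\rho=1+\sqrt k+\sqrt M\|\tilde p-\tilde p'\|.$$

On the event in (16), $U$ lies in a fixed ball of radius $L$, and $\|V-b\|\le2L$. Halve each of the index ranges $\{1,\dots,N\}$ and $\{N+1,\dots,N+k\}$. This writes $(U,V)=(U_1,V_1)+(U_2,V_2)$ with independent summands.

Each $(U_l,V_l)$ lies in any given product of two balls of radius $2L$ with probability at most $CM^{-m/2}\rho^{-m}$. To see this, apply Proposition 5(a) in one of three ways.

- If $\rho\le6$, apply it to $U_l$ alone.
- If $\rho>6$ and $\sqrt k\ge\rho/3$, apply it to $U_l$, and then conditionally to the samples with index above $N$.
- Otherwise $\sqrt M\|\tilde p-\tilde p'\|\ge\rho/3$. Condition on the samples with index above $N$ and use the third family of Lemma 6(a). The rescaled product of balls is covered by $C\|\tilde p-\tilde p'\|^{-m}$ unit balls of $\mathbb R^{2m}$, each of probability at most $CM^{-m}$.

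The probability in (16) is thus at most $CM^{-m/2}\rho^{-m}$.

If $\|b\|\ge4L$, the event also forces $\|V_l\|\ge\|b\|/4$ for some $l$. By Lemma 6(b), this has probability at most $C(\rho/\|b\|)^m$. Applying the preceding estimate to the other summand gives the bound $CM^{-m/2}\|b\|^{-m}$. So in all cases the probability is at most $CM^{-m/2}(\rho+\|b\|)^{-m}$. Now $\|b\|\ge\sqrt M\|\tilde a-\tilde a'\|-C\sqrt k$ and $\sqrt M\,t=R$, so (14) yields (16).

Let $i_0$ be the largest $i\in\{0,\dots,j\}$ with $\|\zeta-\zeta'\|\le3\cdot2^{-i}$. Then $1+\sqrt M\|\zeta-\zeta'\|\ge c\sqrt M\,2^{-i_0}$. Cutting the range of $k$ at the points $M4^{-i}$, $i\le i_0$, we get

$$\sum_{k=0}^M\big(1+\sqrt k+\sqrt M\|\zeta-\zeta'\|\big)^{-m}\le CM^{1-m/2}\sum_{i=0}^{i_0}2^{(m-2)i}.$$

Together with (16) and Proposition 4(a), this gives

$$\mathbb ET_j^2\le C\sum_{i=0}^j2^{(m-2)i}\omega_\mu(3\cdot2^{-i})\le CI_j(\mu)\le C/c_j.\tag{17}$$

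**Step 5.** We combine the scales. If $j'>j$, every sample size occurring in $T_{j'}$ exceeds $2M_j$ by at least $M_{j'}/2$. By Proposition 5(a), the conditional mean of $T_{j'}$ given the first $2M_j$ samples is at most $C$. Hence $\mathbb E[T_jT_{j'}]\le C$.

Since $\sum c_j=\infty$, beyond any index there is a finite set $J$ with $s=\sum_{j\in J}c_j\ge1$. By (15) and (17), the variable $T=\sum_{j\in J}c_jT_j$ satisfies $\mathbb ET\ge cs$ and $\mathbb ET^2\le C(s+s^2)$. The Cauchy–Schwarz inequality gives $\mathrm P(T>0)\ge c$, with $c$ independent of $J$.

Thus infinitely many $T_j$ are positive with positive probability. This event is invariant under finite permutations of the sample, so it has probability one by the Hewitt–Savage law. This proves (B). □

We next evaluate the test. Put $\bar w=\Psi(\bar p)$, $\bar P=\mathcal J_x\Psi(\bar p)$ and $\bar Q=\mathcal J_y\Psi(\bar p)$, and let active sets refer to $(\bar y,\bar w)$. By [11, Theorem 3.1], problem (1) is strongly regular at $\bar p$ if and only if all active determinants $\det\bar Q_{\alpha\alpha}$ have the same nonzero sign.

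**Theorem 11.** *Let Assumptions 1–3 hold.*

*(a) If (1) is strongly regular at $\bar p$, then $\kappa^*=\max_\alpha\|\bar Q_{\alpha\alpha}^{-1}\bar P_\alpha\|$. The maximum is over the active sets, and the empty set contributes 0.*

*(b) If (1) is not strongly regular at $\bar p$ and some active block has corank at most two, then $\kappa^*=\infty$.*

*In particular, if $\bar y$ has at most two positive coordinates, uniform consistency is equivalent to strong regularity.*

*Proof.* **Step 1.** We show that the series in (10) diverges for every $\delta$ if $(\bar y,\bar w,\bar P,\bar Q,\kappa)$ has a certificate with

$$|\beta|+\operatorname{corank}\bar Q_{\alpha\alpha}\le2.\tag{18}$$

For $z\in[0,\eta]^{\alpha\cup\gamma}$, extend $z_\alpha$ and $z_\gamma$ by zero and put

$$y=\bar y+tz_\alpha,\qquad w=\bar w+tz_\gamma,\qquad a=\frac{w-\Psi(\bar x,y)}t=z_\gamma-\bar Qz_\alpha+O(t).$$

The pair $(y,w)$ is complementary and still satisfies (3), so $\sigma_\kappa^\Psi((\bar x,y),w)\le C\eta t$. Also $\|a\|\le C\eta$. For a small fixed $\eta$ and all small $t$, the point $(\bar x,y,a)$ therefore lies in $K_{\kappa,\delta}(t)$.

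The linear map $z\mapsto z_\gamma-\bar Qz_\alpha$ has rank at least $|\gamma|+\operatorname{rank}\bar Q_{\alpha\alpha}\ge m-2$. Let $z$ be uniformly distributed on a grid of mesh $t$. The resulting measure satisfies $\omega_\mu(s)\le Cs^{m-2}$ for $t\le s\le1$. By Proposition 4(b), the $j$th term of the series is at least $c/(j+1)$ for large $j$, so the series diverges.

**Step 2.** We prove (b). The corank of $\bar Q_{\alpha\alpha}$ equals that of the matrix in (5) with $Q=\bar Q$ and $\theta=1_\alpha$. Adding or removing one index changes one row of that matrix, so it changes the corank by at most one. Hence, if some active block is singular, the hypothesis gives an active block of corank one or two. If none is singular, case (ii) of Lemma 8 occurs. In either case Lemma 8 gives, for every $\kappa$, a certificate satisfying (18).

**Step 3.** We prove (a). If $0<\kappa\le\max_\alpha\|\bar Q_{\alpha\alpha}^{-1}\bar P_\alpha\|$, case (iii) of Lemma 8 gives a certificate satisfying (18). For larger $\kappa$, Lemma 8 gives $\sigma_\kappa^\Psi(\bar p,\bar w)>0$. The function $\sigma_\kappa^\Psi$ is lower semicontinuous, because $\mathcal C$ has closed graph and the expression minimized is coercive in $u$. So $K_{\kappa,\delta}(t)$ is empty for small $\delta$ and $t$. □

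To treat all coranks for analytic or semialgebraic data, let

$$D_{\kappa,\delta}=\limsup_{t\downarrow0}K_{\kappa,\delta}(t)$$

be the outer limit, and put $\dim\emptyset=-\infty$.

**Theorem 12.** *Let Assumptions 1–3 hold, and let $\Psi$ be real analytic or semialgebraic on a neighborhood of $W$. Then*

$$\kappa^*=\inf\{\kappa>0:\ \dim D_{\kappa,\delta}\le m-3\ \text{ for some }\delta\}.$$

*Proof.* Drop the indices $\kappa,\delta$. The family $K(t)$, $0<t\le1$, and the sets and functions built from it below are globally subanalytic. Besides the basic rules for dimension, we use the following facts about this class; see [4], and [16] for the last one.

- A function of $t>0$ has a limit, possibly infinite, as $t\downarrow0$. If the limit is 0, the function is $O(t^\eta)$ for some $\eta>0$.
- A nonempty set $X$ satisfies $\dim(\operatorname{cl}X\setminus X)<\dim X$.
- A set of dimension at least $d$ has a coordinate projection to $\mathbb R^d$ with nonempty interior.
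- A bounded set of dimension at most $d$ is covered by $O(s^{-d})$ balls of radius $s\le1$.

If $D=\emptyset$, then $K(t)$ is empty for small $t$ and the series converges. Assume $D\neq\emptyset$. By the first fact, $\operatorname{dist}(\zeta,K(t))\to0$ for each $\zeta\in D$. The same fact gives $\eta\in(0,1)$ with $K(t)\subset D+t^\eta\mathbb B$ for all small $t$.

Suppose $\dim D\le m-3$. For large $j$, put $s=2^{-\lfloor\eta j\rfloor}$. Then $K(2^{-j})$ is covered by $Cs^{3-m}$ balls of radius $2s$. By the Cauchy–Schwarz inequality, every $\mu$ on this set has $\omega_\mu(4s)\ge cs^{m-3}$. Proposition 4(a) gives $I_j(\mu)\ge c/s$. The $j$th capacity is thus $O(2^{-\eta j})$, and the series converges.

Suppose $\dim D\ge m-2$. If $m\le2$, a point mass satisfies the hypothesis of Proposition 4(b), and the series diverges. If $m\ge3$, choose a coordinate projection $\pi$ to $\mathbb R^{m-2}$ such that $\pi D$ has interior points. The set

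$$X=\{(t,z):\ 0<t\le1,\ z\in\operatorname{bd}\pi K(t)\}$$

has dimension at most $m-2$. So the slice of $\operatorname{cl}X$ at $t=0$ has dimension at most $m-3$. Choose a closed cube in $\pi D$ that misses this slice. For small $t$ the cube meets $\pi K(t)$ and misses its boundary, so it is contained in $\pi K(t)$. Lift a grid of mesh $t$ in the cube to $K(t)$. The uniform measure on the lifted points has $\omega_\mu(s)\le Cs^{m-2}$ for $t\le s\le1$, and the series diverges by Proposition 4(b). □

**Remark 13.** Implication (A) in the proof of Theorem 10 uses only the nonsingularity of the covariance of $F(\bar p,\xi)$. Implication (B) does need some noise in the derivatives: if $F$ does not depend on $x$, then $\operatorname{lip}_\delta S_N=0$ for every $\Psi$. We make no necessity claim when Assumption 2 fails.

We close with three examples. In each one,

$$F(p,\xi)=\Psi(p)+\xi_0+\xi_1(p-\bar p),$$

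where the vector $\xi_0$ and the matrix $\xi_1$ have independent entries equal to $\pm1$ with equal probability. Assumptions 1 and 2 then hold. Solutions $\bar y_N\to\bar y$ exist w.p.1. This follows from strong regularity in Example 1. In Examples 2 and 3 it holds because $\Psi(\bar x,\cdot)$ has an isolated zero of degree 1 and 2, respectively.

**Example 1.** Sampling can enlarge the modulus even under strong regularity. Let $\Psi(x,y)=(y_1+\lambda y_2,\ y_2+x)$ with $\lambda>0$, and let $\bar p=0$. Then $S(x)=\{(0,\max\{-x,0\})\}$ has modulus 1. Theorem 11(a) gives $\kappa^*=\sqrt{1+\lambda^2}$.

**Example 2.** Let $\bar x=0$, $\bar y=(1,\dots,1)$ and $h=y-\bar y$. Write $x=(x',x'')$ with $x''\in\mathbb R^d$ and $0\le d\le n$, and let

$$\Psi(x,y)=\rho^2h,\qquad\rho^2=\|x'\|^2+\|h\|^2 .$$

Near $\bar y$ we have $S(x)=\{\bar y\}$, so $S$ has the Aubin property. The only active block is the zero matrix, of corank $m$.

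Since $\mathcal J_y\Psi=\rho^2I+2hh^T$ and $\|\mathcal J_x\Psi\|\le\rho^2$, we have $\sigma_2^\Psi\ge\rho^2$. On $K_{2,\delta}(t)$ this gives $\rho\le\sqrt t$ and $\|a\|\le\sqrt t$. Hence

$$D_{2,\delta}=\{(x,\bar y,0):\ x'=0,\ \|x''\|\le\delta\}.$$

This set has dimension $d$ and lies in $D_{\kappa,\delta}$ for every $\kappa$. By Theorem 12, the Aubin property is uniformly consistent if and only if $m\ge d+3$.

The case $d=0$, $m=3$ shows that Theorem 11(b) is sharp. Varying $d$ shows that the derivatives of $\Psi$ at $\bar p$ up to order two do not decide consistency.

**Example 3.** Uniform consistency does not force local uniqueness. Identify $\mathbb R^4$ with the quaternions. Let $x\in\mathbb R$, $\bar x=0$ and $\bar y=(1,1,1,1)$. Write $h=y-\bar y=h_0+h'$, with $h_0$ real and $h'$ imaginary, and put

$$\Psi(x,y)=h^2-x^4 .$$

The solutions near $\bar y$ are given by $h=\pm x^2$. So $S$ has the Aubin property and is locally two-valued for $x\ne0$.

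The Jacobian $\mathcal J_y\Psi$ is multiplication by $2h$ on a plane containing $1$ and $h$, and by $2h_0$ on the orthogonal complement. Let $v'$ be the component in that plane of a unit vector $v$. Then

$$\|\mathcal J_y\Psi^Tv\|-\|\mathcal J_x\Psi^Tv\|\ge(\|h\|-4|x|^3)\|v'\|+|h_0| .$$

Take $\delta\le1/6$ and $t\le1$. On $K_{1,\delta}(t)$ we have either $|h_0|\le t$ or $\|h\|\le4|x|^3$, and

$$ta=(x^4-h_0^2+\|h'\|^2)-2h_0h'.$$

In the first case $x^4+\|h'\|^2\le2t$ and $\|\operatorname{Im}a\|\le2\|h'\|$. In the second case $\|h\|^2\le x^4/2$, so $x^4\le2t$ and $\|\operatorname{Im}a\|\le16x^6/t$. In both cases $p\to\bar p$ and $\operatorname{Im}a\to0$ as $t\downarrow0$.

Thus $D_{1,\delta}\subset\{\bar p\}\times[-1,1]$ has dimension at most $1=m-3$. By Theorem 12, the Aubin property is uniformly consistent.

## References

[1] I. Benjamini, R. Pemantle, Y. Peres, Martin capacity for Markov chains, *Ann. Probab.*, **23** (1995), 1332-1346.

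[2] X. Chen, A. Shapiro, H. Sun, Convergence analysis of sample average approximation of two-stage stochastic generalized equations, *SIAM J. Optim.*, **29** (2019), 135-161.

[3] A.L. Dontchev, R.T. Rockafellar, Characterizations of strong regularity for variational inequalities over polyhedral convex sets, *SIAM J. Optim.*, **6** (1996), 1087-1105.

[4] L. van den Dries, C. Miller, Geometric categories and o-minimal structures, *Duke Math. J.*, **84** (1996), 497-540.

[5] H. Gfrerer, J.V. Outrata, On the Aubin property of a class of parameterized variational systems, *Math. Methods Oper. Res.*, **86** (2017), 443-467.

[6] K. Itô, H.P. McKean, Potentials and the random walk, *Illinois J. Math.*, **4** (1960), 119-132.

[7] D. Khoshnevisan, Z. Shi, Brownian sheet and capacity, *Ann. Probab.*, **27** (1999), 1135-1159.

[8] Y.-X. Li, J. Zhang, Z.-Q. Xia, Consistency analysis of Aubin property of SAA solution mapping for a stochastic complementarity problem, *Int. J. Pure Appl. Math.*

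[9] J. Ma, D. Sun, The Aubin property for generalized equations over $C^2$-cone reducible sets, arXiv:2509.14194.

[10] J.V. Outrata, Mathematical programs with equilibrium constraints: Theory and numerical methods, in: *Nonsmooth Mechanics of Solids*, CISM Courses and Lectures, vol. 485, Springer, 2006, 221-274.

[11] S.M. Robinson, Strongly regular generalized equations, *Math. Oper. Res.*, **5** (1980), 43-62.

[12] R.T. Rockafellar, R.J.-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.

[13] A. Shapiro, D. Dentcheva, A. Ruszczyński, *Lectures on Stochastic Programming: Modeling and Theory*, SIAM, Philadelphia, 2009.

[14] C. Stone, A local limit theorem for nonlattice multi-dimensional distribution functions, *Ann. Math. Statist.*, **36** (1965), 546-551.

[15] L. Tian, J.O. Royset, Lipschitzian SLLNs for random functions, arXiv:2607.20411.

[16] Y. Yomdin, G. Comte, *Tame Geometry with Application in Smooth Analysis*, Lecture Notes in Mathematics, vol. 1834, Springer, Berlin, 2004.

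[17] J. Zhang, L. Zhang, L. Pang, On the convergence of coderivative of SAA solution mapping for a parametric stochastic variational inequality problem, *Set-Valued Var. Anal.*, **20** (2012), 75-109.

[18] L. Zhang, J. Zhang, Y. Wu, On the convergence of coderivative of SAA solution mapping for a parametric stochastic generalized equation, *Set-Valued Var. Anal.*, **19** (2011), 107-134.
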